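# A Short Proof of the Guarantees of Score-based Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the guarantee of El Asri, Piot, Geist, Laroche and Pietquin for Score-based Inverse Reinforcement Learning (SBIRL): a reward regressed on scored trajectories yields a near-optimal policy. Their error propagation theorem is obtained by stopping two policies at a random time and squaring one inequality. Its finite sample form originally relied on an external regression theorem, and through it on matrix concentration. Here it follows from a dimension count, a variance computation and a Gaussian integral. Markov's inequality is the only tail bound used, and the required number of trajectories is divided by more than six. Two optional refinements halve the propagation constant, which is then optimal, and sharpen the remainder term.

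**Keywords**

Inverse Reinforcement Learning, Markov Decision Processes, Error Propagation, Least-squares Regression

## 1. INTRODUCTION

A reinforcement learning agent needs a reward function, and a good one is often hard to write down. Judging a completed trajectory is usually easier. This suggests fitting the reward so that discounted returns match the scores given by an expert [4, 3]. El Asri et al. [5] analysed this method under the name SBIRL. Their main theorem bounds the loss of the resulting policy by the excess risk of the regression, and a corollary turns this into a rate in the number of trajectories. Later work studies when a small reward error fails to give a good policy [6], and how pessimistic algorithms can learn from trajectory scores [13]. We know of no later simplification of the results of [5] themselves.

The original argument has a deterministic part and a statistical part. The deterministic part uses an inverse-weighted norm, two Cholesky factorisations, a three-term decomposition of the value loss and an auxiliary kernel built from two resolvents. We keep its underlying principle, that each policy is the better one for its own reward, and dispense with these four constructions. The devices we use are classical: discounting seen as random stopping [12], and Jensen's inequality followed by a change of measure [9].

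The larger saving is in the statistical part, which [5] imports from Hsu, Kakade and Zhang [8]. That result needs a tail bound for general quadratic forms [7] and a matrix Bernstein inequality. Matrix inequalities of this kind are usually derived from Lieb's concavity theorem [14] or, in more elementary treatments, from the Golden–Thompson inequality [1, 11]. We observe that the statement of [5] needs none of them. The sample size condition only has to make the Gram matrix invertible, and invertibility follows from counting the dimensions that the data have not yet spanned. This is the coupon collector argument, well known for coordinate vectors [15, Remark 5.43], applied to an arbitrary design. For the noise we use the Gaussian integration idea of [7], in a case where the integral is explicit.

## 2. FORMAL DESCRIPTION

The setting is that of [5]. Consider a Markov decision process with state space $\mathcal S$, finitely many actions and discount factor $\gamma\in(0,1)$. A policy $\pi$ has transition kernel $P_\pi$, and its value for a bounded reward $r:\mathcal S\to\mathbb R$ is
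$$v^r_\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t r(S_t)\,\Big|\,S_0=s,\ S_{t+1}\sim P_\pi(\cdot|S_t)\Big].$$
A policy is optimal for $r$ if it maximises this value at every state.

Rewards have the form $r_\theta=\theta^\top\phi$, with $\phi:\mathcal S\to\mathbb R^d$. A trajectory $h=(s_0,\dots,s_T)$ then has return $\theta^\top\mu(h)$, where $\mu(h)=\sum_{t=0}^T\gamma^t\phi(s_t)$. The data are $n$ independent copies $(H_i,V_i)$ of a scored trajectory $(H,V)$. Second moments are finite, and we set
$$\mathcal R(\theta)=\mathbb E[(V-\theta^\top\mu(H))^2],\qquad A=\mathbb E[\mu(H)\mu(H)^\top],$$
with $A$ invertible. The ordinary least-squares estimate, when it exists, is
$$\theta_n=\Big(\sum_{i=1}^n\mu(H_i)\mu(H_i)^\top\Big)^{-1}\sum_{i=1}^n\mu(H_i)V_i.\tag{1}$$

## 3. ANALYSIS

Assumptions and results are numbered as in [5].

**Assumption 1**
*For some $\theta_*\in\mathbb R^d$, one has $V=\theta_*^\top\mu(H)+\eta$, where the noise is centered in the sense that $\mathbb E[\eta\,\mu(H)]=0$.*

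This centering is the identity $A\theta_*=\mathbb E[\mu(H)V]$ used in [5]. It holds in particular when $\mathbb E[\eta|H]=0$.

### 3.1 Propagation of errors

In this subsection $\theta_n$ is any vector of $\mathbb R^d$. Write $r=r_{\theta_*}$ and $\hat r=r_{\theta_n}$, and let $\pi_*$ and $\hat\pi$ be optimal policies for $r$ and $\hat r$ respectively. Fix two distributions $\nu$ and $\nu'$ on $\mathcal S$. Let $\lambda_m$ be the smallest eigenvalue of $A$, and $\lambda_M$ the largest eigenvalue of $\mathbb E_\nu[\phi\phi^\top]$.

**Theorem 1 (Propagation of errors: rewards)**
*Under Assumption 1, if $\mathcal R(\theta_n)\le\mathcal R(\theta_*)+\epsilon$, then*
$$\mathbb E_\nu[(r-\hat r)^2]\le\frac{\lambda_M}{\lambda_m}\epsilon.\tag{2}$$

PROOF. See Appendix A. □

The main theorem concerns the policy $\hat\pi$. Let $C_\pi$ be the least constant such that
$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\nu'P_\pi^t\le C_\pi\,\nu.\tag{3}$$
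If there is no such constant, the bounds involving $C_\pi$ are vacuous.

**Theorem 2 (Propagation of errors: values)**
*Under the hypotheses of Theorem 1,*
$$\mathbb E_{\nu'}[(v^r_{\pi_*}-v^r_{\hat\pi})^2]\le\frac{2(C_{\pi_*}+C_{\hat\pi})}{(1-\gamma)^2}\,\frac{\lambda_M}{\lambda_m}\epsilon.\tag{4}$$

PROOF. See Appendix B. □

### 3.2 A finite sample analysis

Now let $\theta_n$ be the estimate (1).

**Assumption 2**
*There are $\sigma\ge0$ and $\rho\ge1$ such that, almost surely, $\mathbb E[e^{\lambda\eta}|H]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$, and $\|A^{-1/2}\mu(H)\|_2^2\le\rho^2d$.*

**Corollary 1**
*Let $\delta\in(0,1)$ and $q=d+2\sqrt{d\ln\frac2\delta}+2\ln\frac2\delta$. Suppose that Assumptions 1 and 2 hold and that $n\ge\rho^2d\ln\frac{2d}\delta$. Then, with probability at least $1-\delta$, the estimate (1) exists and both (2) and (4) hold with*
$$\epsilon=\frac{\sigma^2q}{\kappa_n\,n}=\frac{\sigma^2q}{n}+o\Big(\frac1n\Big),$$
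*where $\kappa_n\in(0,1]$ is deterministic and satisfies $\kappa_n\ge1-\rho d\sqrt{2/(n\delta)}$.*

PROOF. See Appendix C. □

This contains the corollary of [5], which requires $n\ge6\rho^2d\ln\frac{9d}\delta$, restricts $\delta$, has $\ln\frac9\delta$ in place of $\ln\frac2\delta$, and leaves the $o(1/n)$ term unspecified. Since $q$ is strictly smaller than its counterpart there and $\kappa_n\to1$, the published bounds even hold with no remainder for all large $n$.

## 4. SHARPER CONSTANTS

The two refinements of this section are not needed for the results above.

### 4.1 The propagation constant

Only underestimated rewards matter along $\pi_*$, and only overestimated ones along $\hat\pi$, an asymmetry familiar from offline reinforcement learning [2]. These two errors occur on disjoint sets of states, which saves a factor of two.

**Proposition 1**
*The factor $2$ in (4) can be replaced by $1$, and by no smaller absolute constant.*

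PROOF. See Appendix D. □

### 4.2 The remainder

Although [5] does not state it, Theorem 1 of [8] provides an explicit remainder. At confidence $1-\delta$, it has $1-\delta_{\mathrm s}$ in place of $\kappa_n$, with an explicit $\delta_{\mathrm s}\ge\sqrt{4\rho^2d\ln(3d/\delta)/n}$. Its dependence on $d$ and $\delta$ is better than that of the bound on $\kappa_n$ in Corollary 1. A direct computation improves on it too, still without Lieb's theorem or the Golden–Thompson inequality.

**Proposition 2**
*In Corollary 1, one also has $\kappa_n\ge1-\sqrt{2\rho^2d\ln(2d/\delta)/n}$. In particular, $\kappa_n\ge1-1/\sqrt3$ under the sample size condition of [5].*

PROOF. See Appendix D. □

## 5. CONCLUSION

All the guarantees of [5] follow from elementary computations. Error propagation reduces to one inequality between two randomly stopped trajectories. The finite sample bound reduces to three applications of Markov's inequality: to the number of missing dimensions, to the fluctuation of the Gram matrix and to the noise. The shorter route also gives better constants.

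## APPENDIX

Appendices A to C form the complete proof of the results of Section 3, and Appendix D treats Section 4. Vector norms are Euclidean.

## A. PROPAGATION OF ERRORS: REWARDS

PROOF OF THEOREM 1. Let $\Delta=\theta_*-\theta_n$. Since $V-\theta_n^\top\mu(H)=\eta+\Delta^\top\mu(H)$ and $\mathbb E[\eta\,\mu(H)]=0$,
$$\mathcal R(\theta_n)-\mathcal R(\theta_*)=\Delta^\top A\Delta.\tag{5}$$
Hence $\mathbb E_\nu[(\Delta^\top\phi)^2]\le\lambda_M\|\Delta\|^2\le\frac{\lambda_M}{\lambda_m}\Delta^\top A\Delta\le\frac{\lambda_M}{\lambda_m}\epsilon$. □

## B. PROPAGATION OF ERRORS: VALUES

PROOF OF THEOREM 2. Let $f=r-\hat r$ and $\ell=(1-\gamma)(v^r_{\pi_*}-v^r_{\hat\pi})\ge0$. Draw $S\sim\nu'$ and run $\pi_*$ and $\hat\pi$ from $S$. Let $X$ and $Y$ be their respective states at an independent time equal to $t\ge0$ with probability $(1-\gamma)\gamma^t$.

Given $S$, the expected reward at the stopped state is $1-\gamma$ times the value of the policy. Optimality of $\hat\pi$ therefore gives $\mathbb E[\hat r(X)-\hat r(Y)|S]\le0$, and so
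$$0\le\ell(S)=\mathbb E[r(X)-r(Y)|S]\le\mathbb E[f(X)-f(Y)|S].\tag{6}$$
By (3), the laws of $X$ and $Y$ are at most $C_{\pi_*}\nu$ and $C_{\hat\pi}\nu$. Squaring (6) and using Jensen's inequality,
$$\mathbb E_{\nu'}[\ell^2]\le2\,\mathbb E[f(X)^2+f(Y)^2]\le2(C_{\pi_*}+C_{\hat\pi})\,\mathbb E_\nu[f^2].$$
Together with (2), this is (4). □

## C. FINITE SAMPLE ANALYSIS

PROOF OF COROLLARY 1. Let $L=\rho^2d$ and $x_i=A^{-1/2}\mu(H_i)$, so that $\mathbb E[x_ix_i^\top]=I$ and $\|x_i\|^2\le L$. Let $G=\sum_{i=1}^nx_ix_i^\top$. When $G$ is invertible, set $w=G^{-1/2}\sum_i\eta_ix_i$, where $\eta_i$ is the noise in $V_i$. Then (1) reads $A^{1/2}(\theta_n-\theta_*)=G^{-1/2}w$, and (5) gives
$$\mathcal R(\theta_n)-\mathcal R(\theta_*)\le\frac{\|w\|^2}{\lambda_{\min}(G)}.\tag{7}$$
Define $\kappa_n$ as the largest $\kappa\in[0,1]$ such that $\Pr(\lambda_{\min}(G)<\kappa n)\le\delta/2$. It exists because this probability is left-continuous in $\kappa$ and vanishes at $\kappa=0$.

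*Step 1: $\kappa_n$ is positive.* Let $D_k$ be the dimension of $\{x_1,\dots,x_k\}^\perp$, with $D_0=d$. Given $x_1,\dots,x_k$, the squared norm of the projection of $x_{k+1}$ on this subspace has mean $D_k$ and is at most $L$. The projection is thus nonzero with probability at least $D_k/L$, and in that case the dimension drops by one. Hence $\mathbb E[D_{k+1}]\le(1-1/L)\,\mathbb E[D_k]$, and
$$\Pr(\lambda_{\min}(G)=0)=\Pr(D_n\ge1)\le d(1-1/L)^n<de^{-n/L}\le\delta/2.$$
The left side is the limit of $\Pr(\lambda_{\min}(G)<\kappa n)$ as $\kappa\downarrow0$, so $\kappa_n>0$.

*Step 2: $\kappa_n$ tends to one.* For the Frobenius norm, independence gives
$$\mathbb E\|G/n-I\|_F^2=\frac{\mathbb E\|x_1\|^4-d}{n}\le\frac{Ld}{n}.$$
By Markov's inequality, $\Pr(\lambda_{\min}(G)<(1-b)n)\le Ld/(nb^2)$ for $b>0$. This equals $\delta/2$ for $b=\rho d\sqrt{2/(n\delta)}$, so $\kappa_n\ge1-b$.

*Step 3: the noise.* If $\sigma=0$ the noise vanishes almost surely, so assume $\sigma>0$. Condition on trajectories $H_1,\dots,H_n$ for which $G$ is invertible. The $\eta_i$ remain independent, so for every $u\in\mathbb R^d$,
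$$\mathbb E[e^{u^\top w/\sigma}]\le\exp\Big(\frac12\sum_i(u^\top G^{-1/2}x_i)^2\Big)=e^{\|u\|^2/2}.$$
Averaging over $u\sim\mathcal N(0,sI)$, with $0<s<1$, gives $\mathbb E[e^{s\|w\|^2/(2\sigma^2)}]\le(1-s)^{-d/2}$. Take $s=1-d/q$ and let $a=\sqrt{\ln(2/\delta)/d}$, so that $q/d=1+2a+2a^2\le e^{2a}$. By Markov's inequality,
$$\Pr(\|w\|^2>\sigma^2q)\le(q/d)^{d/2}e^{-(q-d)/2}\le e^{da}\,e^{-da-da^2}=\delta/2.$$

With probability at least $1-\delta$, we thus have both $\lambda_{\min}(G)\ge\kappa_nn>0$ and $\|w\|^2\le\sigma^2q$. By (7), Theorems 1 and 2 then apply with $\epsilon=\sigma^2q/(\kappa_nn)$. □

## D. SHARPER CONSTANTS

PROOF OF PROPOSITION 1. Let $f_+$ and $f_-$ be the positive and negative parts of $f$. In (6), bound $f(X)-f(Y)$ by $f_+(X)+f_-(Y)$. The Jensen, triangle and Cauchy–Schwarz inequalities give
$$\sqrt{\mathbb E_{\nu'}[\ell^2]}\le\sqrt{C_{\pi_*}\mathbb E_\nu[f_+^2]}+\sqrt{C_{\hat\pi}\mathbb E_\nu[f_-^2]}\le\sqrt{(C_{\pi_*}+C_{\hat\pi})\,\mathbb E_\nu[f^2]},$$
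because $f_+^2+f_-^2=f^2$. With (2), this proves the improved bound.

For optimality, let states and actions be $\pm1$, each action leading to the state of the same name. Let $\phi(s)=s$, and let $\nu=\nu'$ be uniform. Let each trajectory consist of one uniform state, scored without noise. Take $\theta_*=1$ and $\theta_n=-c$ with $c>0$. Then $\lambda_m=\lambda_M=1$, and we may take $\epsilon=(1+c)^2$.

The policy $\pi_*$ always plays $+1$ and $\hat\pi$ always plays $-1$. Hence $C_{\pi_*}=C_{\hat\pi}=1+\gamma$ and $v^r_{\pi_*}-v^r_{\hat\pi}=2\gamma/(1-\gamma)$. The left side of the improved bound, divided by its right side, is
$$\frac{2\gamma^2}{(1+\gamma)(1+c)^2},$$
which tends to $1$ as $\gamma\to1$ and $c\to0$. □

PROOF OF PROPOSITION 2. We use the trace exponential potential of [1] to prove the rank-one case of the known matrix Chernoff bound [14]. The usual trace inequality is replaced by a derivative bound of the kind found in [10].

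Let $M$ be symmetric and $\|x\|^2\le L$. Set $N=M-sxx^\top$ and $g(s)=x^\top e^Nx\ge0$. Duhamel's formula $\frac{d}{ds}e^N=\int_0^1e^{uN}\frac{dN}{ds}e^{(1-u)N}du$ gives
$$\frac{d}{ds}\operatorname{tr}e^N=-g(s),\qquad g'(s)=-\int_0^1(x^\top e^{uN}x)(x^\top e^{(1-u)N}x)\,du.$$
Hölder's inequality in an eigenbasis of $N$ gives $x^\top e^{uN}x\le g(s)^uL^{1-u}$ for $u\in[0,1]$. Thus $g'\ge-Lg$, and $g(s)\ge e^{-Ls}g(0)\ge(1-Ls)g(0)$ for $s\ge0$. Integrating over $[0,t]$,
$$\operatorname{tr}e^{M-txx^\top}\le\operatorname{tr}e^M-(t-Lt^2/2)\,x^\top e^Mx.$$

Apply this with $M=-t\sum_{i\le k}x_ix_i^\top$ and $x=x_{k+1}$. The conditional mean of $x^\top e^Mx$ is $\operatorname{tr}e^M$, so each sample multiplies the expected trace by at most $1-t+Lt^2/2\le e^{-t+Lt^2/2}$. Therefore
$$\mathbb E[e^{-t\lambda_{\min}(G)}]\le\mathbb E[\operatorname{tr}e^{-tG}]\le d\,e^{-nt+nLt^2/2}.$$
For $b>0$, Markov's inequality with $t=b/L$ gives $\Pr(\lambda_{\min}(G)<(1-b)n)\le de^{-nb^2/(2L)}$. This equals $\delta/2$ for $b=\sqrt{2L\ln(2d/\delta)/n}$, so $\kappa_n\ge1-b$. □

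## REFERENCES

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3):569–579, 2002.

[2] J. Buckman, C. Gelada, and M. G. Bellemare. The importance of pessimism in fixed-dataset policy optimization. In *Proc. of ICLR*, 2021.

[3] B. Burchfiel, C. Tomasi, and R. Parr. Distance minimization for reward learning from scored trajectories. In *Proc. of AAAI*, 2016.

[4] L. El Asri, R. Laroche, and O. Pietquin. Reward shaping for statistical optimisation of dialogue management. In *Proc. of SLSP*, 2013.

[5] L. El Asri, B. Piot, M. Geist, R. Laroche, and O. Pietquin. Score-based inverse reinforcement learning. In *Proc. of AAMAS*, 2016.

[6] L. Fluri, L. Lang, A. Abate, P. Forré, D. Krueger, and J. Skalse. The perils of optimizing learned reward functions: Low training error does not guarantee low regret. In *Proc. of ICML*, 2025.

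[7] D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

[8] D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14(3):569–600, 2014.

[9] R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 46(2):541–561, 2007.

[10] Y. Nesterov. Smoothing technique and its applications in semidefinite optimization. *Mathematical Programming*, 110(2):245–259, 2007.

[11] R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability*, 15:203–212, 2010.

[12] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, 1994.

[13] X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

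[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

[15] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
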